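# A Short Convergence Proof for Decentralized Weapon-Target Assignment with Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Hendrickson et al. bounded the distance from the iterates of an asynchronous primal-dual algorithm to the regularized saddle point of a relaxed weapon-target assignment problem. Their proof relies on Tseng's rate theorem for partially asynchronous gradient projection. This paper gives a short proof that cites no convergence theorem and makes the primal constants explicit. Workers interact at each task through one weighted sum, so a single induction on the weighted overshoot and undershoot controls the delays. The hypotheses are the original ones: bounded delays, kill probabilities below one, a small primal stepsize, and the original dual stepsize condition. The published bound contains an index error, and the corrected bound is proved for all admissible parameters. The bound exactly as published is proved whenever $mq_d\ge1$, where $m$ is the number of workers and $q_d$ is the dual contraction factor. This includes every problem with at least two workers and dual regularization at most one. When $mq_d<1$, there are instances on which the published bound is false.**

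## Nomenclature

| Symbol | Meaning |
|---|---|
| $B$ | delay bound |
| $d_n$ | dual error after $n$ dual updates |
| $K^i$ | primal update times of worker $i$ |
| $m,\ \ell$ | numbers of workers and tasks |
| $Pk_{[i],j}$ | probability that worker $i$ completes task $j$ |
| $q_p,\ q_d$ | primal and dual contraction factors |
| $s_n$ | $t_n-t_{n-1}$, where $t_nB$ is the time of the $n$th dual update |
| $V_j$ | value of task $j$ |
| $v^+,\ v^-$ | $\max\{v,0\}$ and $\max\{-v,0\}$ |
| $\mathbf z(\boldsymbol\mu)$ | minimizer of the regularized Lagrangian for fixed $\boldsymbol\mu$ |
| $\alpha,\ \delta$ | primal and dual regularization parameters |
| $\gamma,\ \rho$ | primal and dual stepsizes |

## I. Introduction

The weapon-target assignment (WTA) problem allocates workers to tasks so that the expected value of the uncompleted tasks is small. Hendrickson et al. [1] relaxed it to a convex program and proposed a decentralized primal-dual solver that tolerates bounded delays. Their main result, [1, Theorem 3], bounds the primal error at each dual update.

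The proof in [1] imports three results. The first and hardest is Tseng's linear rate for partially asynchronous gradient projection [2]. The others are a co-coercivity lemma of Koshal, Nedić, and Shanbhag [3] and a primal-dual estimate of Hale, Nedić, and Egerstedt [4]. Tseng's method couples the objective gap to the recent squared steps through an error bound. Later treatments include an extension of that method to proximal steps [5] and an amortized analysis [6], and rates of the same form appear in recent applications [7]. These analyses cover more general objectives than the one considered here. However, converting an objective gap into a distance costs a constant factor, and the bound in [1] has no such factor in its first term. The factor-free contraction asserted in [1, Lemma 3] is in fact false, as Section IV shows.

The WTA objective permits a more direct argument. For fixed multipliers the tasks decouple, and the workers at one task interact only through a weighted sum of their efforts. Without delays, the total overshoot of the optimum can grow only while it is smaller than the total undershoot, and conversely. The larger of the two therefore decays, and delays perturb this decay only at second order in the stepsize.

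Two of the ideas used are old. Separating total excess from total shortfall is a device from the stability theory of Cournot adjustment, where players also interact through one sum (see, e.g., [8, 9]). Examining the first time at which a delayed system violates a bound is Razumikhin's method [10], and related inductions for asynchronous iterations appear in [11]. The division into primal, dual, and overall estimates follows [1, 4].

Under the hypotheses of [1], this paper provides: a) an elementary primal estimate with explicit constants; b) short proofs of Theorems 1 and 2 of [1]; c) a proof of Theorem 3 of [1] as published when $mq_d\ge1$, and with one index corrected in all cases; and d) counterexamples showing that the condition $mq_d\ge1$ cannot be removed. Only basic convex analysis is assumed.

Section II fixes the setting, and Section III derives the convergence bounds. Section IV gives the counterexamples, and Section V concludes. The primal estimate is proved in the appendix.

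## II. Preliminaries and Problem Statement

Let $V_j\ge0$ and $Pk_{[i],j}\in[0,1)$, and set $a_{ij}=-\ln(1-Pk_{[i],j})\ge0$. The value $Pk_{[i],j}=1$ is implicitly excluded in [1] as well, since the objective there must be differentiable. For $\mathbf x\in X=[0,1]^{m\ell}$ and $\alpha,\delta>0$, the regularized Lagrangian is

$$
L(\mathbf x,\boldsymbol\mu)=\sum_{j=1}^{\ell}V_j\exp\Big(-\sum_{i=1}^m a_{ij}x_{[i],j}\Big)+\frac\alpha2\|\mathbf x\|^2+\boldsymbol\mu^T(A\mathbf x-\mathbf 1)-\frac\delta2\|\boldsymbol\mu\|^2 ,
$$

where $(A\mathbf x)_i=\sum_j x_{[i],j}$. Since $AA^T=\ell I$, one has $\|A\|=\sqrt\ell$.

The function $L$ is $\alpha$-strongly convex in $\mathbf x$ and strongly concave in $\boldsymbol\mu$. It therefore has a unique saddle point $(\hat{\mathbf x},\hat{\boldsymbol\mu})$ on $X\times\mathbb R^m_+$. Write $\mathbf z(\boldsymbol\mu)=\arg\min_{\mathbf x\in X}L(\mathbf x,\boldsymbol\mu)$, so that $\hat{\mathbf x}=\mathbf z(\hat{\boldsymbol\mu})$. The inequalities

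$$
0\le L(\hat{\mathbf x},\mathbf 0)\le L(\hat{\mathbf x},\hat{\boldsymbol\mu})\le L(\mathbf 0,\hat{\boldsymbol\mu})\le\sum_jV_j-\|\hat{\boldsymbol\mu}\|_1
$$

place $\hat{\boldsymbol\mu}$ in $\mathcal M=\{\boldsymbol\mu\ge0:\|\boldsymbol\mu\|_1\le\sum_jV_j\}$. Hence this is also the saddle point on $X\times\mathcal M$ sought in [1]. Let $\mathcal M'=[0,\sum_jV_j]^m\supseteq\mathcal M$.

Algorithm 1 of [1] starts from $\mathbf x(0)\in X$ and $\boldsymbol\mu(0)\in\mathcal M$. The vector $\mathbf x(k)$ collects each worker's own block, and $\mathbf x(k):=\mathbf x(0)$ for $k<0$. At a time $k\in K^i$, worker $i$ computes

$$
\mathbf x_{[i]}(k+1)=\Pi_{[0,1]^\ell}\big[\mathbf x_{[i]}(k)-\gamma\nabla_{\mathbf x_{[i]}}L(\mathbf x^i(k),\boldsymbol\mu(k))\big],\tag{1}
$$

where $\Pi$ is Euclidean projection. At other times its block is unchanged. The local copy $\mathbf x^i(k)$ has blocks $\mathbf x_{[i']}(\tau^i_{i'}(k))$, with $\tau^i_i(k)=k$.

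The dual variable changes only at the times $t_nB$, $n\ge1$, for integers $0=t_0<t_1<\cdots$. Write $\boldsymbol\mu_n=\boldsymbol\mu(t_nB)$, $s_n=t_n-t_{n-1}$, and $r=1-\rho\delta$. Entry $i$ of $A\mathbf x$ involves only block $i$, so the workers' dual updates combine to give

$$
\boldsymbol\mu_n=\Pi_{\mathcal M'}\big[r\boldsymbol\mu_{n-1}+\rho(A\mathbf x(t_nB)-\mathbf 1)\big].\tag{2}
$$

**Assumption 1 (Bounded Delays)** *Any $B$ consecutive nonnegative times include an element of each $K^i$. Moreover, $k-B<\tau^i_{i'}(k)\le k$ for all $i,i'$ and all $k\in K^i$.*

In [1], the primal stepsize threshold $\gamma_1$ and the rate constant $c$ are only asserted to exist. Here they are explicit. Let $\bar a_j=\sum_ia_{ij}$ and $w_{ij}=a_{ij}/\bar a_j$, with $w_{ij}=1/m$ if $\bar a_j=0$. Let $\omega$ be the smallest positive $w_{ij}$, and define

$$
G=\alpha+\sum_jV_j(1+\bar a_j)^2,\qquad \gamma_1=\frac{\alpha}{28B^3G^2},\qquad c=\frac{\alpha}{8m(1+2\ln(1/\omega))}.
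$$

The constant $G$ bounds $\alpha$, every $a_{ij}\bar a_jV_j$, and every $|\partial L/\partial x_{[i],j}|$ on $X\times\mathcal M'$.

**Assumption 2 (Stepsizes)** *The stepsizes satisfy*

$$
0<\gamma<\gamma_1,\qquad 0<\rho<\min\Big\{\frac{2\alpha}{m\ell+2\alpha\delta},\ \frac{2\delta}{1+\delta^2}\Big\}.
$$

It follows that $\alpha\gamma<1/28$ and $\rho\ell<2\alpha r$. It also follows that $r$, $q_p:=1-c\gamma$, and $q_d:=r^2+\rho^2$ lie in $(0,1)$. Set $d_n=\|\boldsymbol\mu_n-\hat{\boldsymbol\mu}\|$ and

$$
E_n=q_d^n d_0^2+b\,\frac{1-q_d^{n+1}}{1-q_d},\qquad b=(q_dq_p^2+2\rho^2q_p)m^2\ell^2 .
$$

Then $E_n=q_dE_{n-1}+b$. The inequality asserted in [1, Theorem 3] is

$$
\|\mathbf x(t_nB)-\hat{\mathbf x}\|\le q_p^{s_n}\sqrt{m\ell}+\frac{\sqrt{m\ell}}{\alpha}\sqrt{E_n}.\tag{3}
$$

## III. Decentralized Optimization

This section treats the primal iterates between dual updates, then the dual iterates, and finally combines the two estimates.

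### A. Primal Convergence

The first lemma contains all of the reasoning about asynchrony. It is the estimate that [1] obtains from its Lemma 3 by bounding the initial error by the diameter of $X$.

**Lemma 1** *Under Assumptions 1 and 2, for every $n\ge1$,*

$$
\|\mathbf x(t_nB)-\mathbf z(\boldsymbol\mu_{n-1})\|\le q_p^{s_n}\sqrt{m\ell}.
$$

*Proof:* The proof is given in the appendix. ∎

### B. Dual Convergence

The next lemma is the standard strong monotonicity argument that also underlies [3, Lemma 4.1].

**Lemma 2** *Let Assumption 2 hold. For $\boldsymbol\mu\in\mathcal M'$, put $\boldsymbol\nu=\boldsymbol\mu-\hat{\boldsymbol\mu}$ and $\mathbf e=\mathbf z(\boldsymbol\mu)-\hat{\mathbf x}$. Then*

$$
\|\mathbf e\|\le\frac{\sqrt\ell}{\alpha}\|\boldsymbol\nu\|,\qquad \|r\boldsymbol\nu+\rho A\mathbf e\|\le r\|\boldsymbol\nu\|.
$$

*Proof:* By strong convexity, both $L(\hat{\mathbf x},\boldsymbol\mu)-L(\mathbf z(\boldsymbol\mu),\boldsymbol\mu)$ and $L(\mathbf z(\boldsymbol\mu),\hat{\boldsymbol\mu})-L(\hat{\mathbf x},\hat{\boldsymbol\mu})$ are at least $\frac\alpha2\|\mathbf e\|^2$. Adding them gives $-\boldsymbol\nu^TA\mathbf e\ge\alpha\|\mathbf e\|^2$, which implies the first claim. It also gives

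$$
\|r\boldsymbol\nu+\rho A\mathbf e\|^2\le r^2\|\boldsymbol\nu\|^2-\rho(2\alpha r-\rho\ell)\|\mathbf e\|^2\le r^2\|\boldsymbol\nu\|^2.\qquad∎
$$

**Theorem 1** *Under Assumptions 1 and 2, for every $n\ge1$,*

$$
d_n\le r\,d_{n-1}+\rho\ell\sqrt m\,q_p^{s_n}.\tag{4}
$$

*Consequently, $d_n^2\le q_dd_{n-1}^2+q_dq_p^{2s_n}m\ell^2$.*

*Proof:* Optimality of $\hat{\boldsymbol\mu}$ gives $\hat{\boldsymbol\mu}=\Pi_{\mathcal M'}[r\hat{\boldsymbol\mu}+\rho(A\hat{\mathbf x}-\mathbf 1)]$. Subtract this from Eq. (2) and write $\mathbf z=\mathbf z(\boldsymbol\mu_{n-1})$. Since projection is nonexpansive,

$$
d_n\le\|r(\boldsymbol\mu_{n-1}-\hat{\boldsymbol\mu})+\rho A(\mathbf z-\hat{\mathbf x})\|+\rho\sqrt\ell\,\|\mathbf x(t_nB)-\mathbf z\|.
$$

Lemmas 2 and 1 bound the two terms and give Eq. (4). The squared form follows from the Cauchy–Schwarz inequality, because $r^2+\rho^2=q_d$. ∎

This strengthens [1, Theorem 1], which has $m^2\ell^2$ in place of $m\ell^2$ and one further positive term. The next statement is [1, Theorem 2].

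**Theorem 2** *Under Assumptions 1 and 2, $d_n^2\le E_n$ for every $n\ge0$.*

*Proof:* One has $d_0^2\le E_0$. Since $s_n\ge1$, Theorem 1 gives $d_n^2\le q_dd_{n-1}^2+b$, and induction finishes the proof. ∎

### C. Overall Convergence

**Theorem 3** *Under Assumptions 1 and 2, for every $n\ge1$,*

$$
\|\mathbf x(t_nB)-\hat{\mathbf x}\|\le q_p^{s_n}\sqrt{m\ell}+\frac{\sqrt\ell}{\alpha}\sqrt{E_{n-1}}.\tag{5}
$$

*If $mq_d\ge1$, and in particular if $m\ge1+\delta^2$, then Eq. (3) holds as well.*

*Proof:* The triangle inequality through $\mathbf z(\boldsymbol\mu_{n-1})$, with Lemmas 1 and 2, gives

$$
\|\mathbf x(t_nB)-\hat{\mathbf x}\|\le q_p^{s_n}\sqrt{m\ell}+\frac{\sqrt\ell}{\alpha}d_{n-1}.\tag{6}
$$

Theorem 2 then gives Eq. (5). If $mq_d\ge1$, then $E_{n-1}\le E_n/q_d\le mE_n$, and Eq. (3) follows. Finally, $1=(r+\rho\delta)^2\le q_d(1+\delta^2)$, so $m\ge1+\delta^2$ implies $mq_d\ge1$. ∎

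**Remark 1** *The iterate $\mathbf x(t_nB)$ is computed from $\boldsymbol\mu_{n-1}$, whereas the proof in [1] bounds its error using $\boldsymbol\mu_n$. Equation (5) corrects this index and also saves a factor $\sqrt m$. When $mq_d\ge1$, the saving pays for the shift. The values $m\ge5$ and $\delta=0.01$ used in [1] satisfy this condition.*

**Remark 2** *The same proof shows the benefit of spacing out the dual updates. If $s_n\ge s$ for all $n$, then Eqs. (4) and (6) give*

$$
\|\mathbf x(t_nB)-\hat{\mathbf x}\|\le\Big(1+\frac{\ell}{\alpha\delta}\Big)q_p^{s}\sqrt{m\ell}+\frac{\sqrt\ell}{\alpha}r^{n-1}d_0 .
$$

*Unlike the residual error in Eq. (3), the residual error here vanishes as $s\to\infty$.*

## IV. Counterexamples

This section shows that both departures from the statements of [1] are necessary. Neither example is used in the proofs.

### A. The Published Index

**Proposition 1** *Fix $m,n\ge1$ and $\rho,\delta>0$ with $\rho\delta<1$ and $mq_d^n<r^{2n-2}$. For $n=1$, the last condition is simply $mq_d<1$. There is an instance for which $\rho$ satisfies Assumption 2 and the following holds: for every $\gamma>0$ and every $q_p\in[0,1)$, Eq. (3) fails once $s_n$ is large enough.*

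*Proof:* Choose $a>0$ so small that $mr^{1-n}a<1$ and $\zeta:=mq_d^nr^{2-2n}e^{2ma}<1$. Take $\ell=1$, $a_{i1}=a$ for all $i$, and $V_1=\alpha e^{ma}/a$. The gradient of $L$ vanishes at $(\mathbf 1,\mathbf 0)$, so this is the saddle point. Start from

$$
\mathbf x(0)=\mathbf 0,\qquad \boldsymbol\mu(0)=r^{1-n}(aV_1+n\rho)\mathbf 1 .
$$

For large $\alpha$, one has $\boldsymbol\mu(0)\in\mathcal M$ and $\rho<2\alpha/(m+2\alpha\delta)$. The hypothesis and $r^2\le q_d$ give $q_d<1$, which is equivalent to the other condition on $\rho$.

The primal iterate stays at $\mathbf 0$ while every multiplier is at least $aV_1$. During that time, Eq. (2) gives $\boldsymbol\mu_h\ge r^h\boldsymbol\mu(0)-h\rho\mathbf 1$, and this is at least $aV_1\mathbf 1$ for $h\le n-1$. Hence $\mathbf x(t_nB)=\mathbf 0$, and the left side of Eq. (3) equals $\sqrt m$.

As $\alpha\to\infty$, $E_n/\alpha^2\to\zeta<1$ uniformly in $q_p\in[0,1)$. For a fixed large $\alpha$, the second term on the right of Eq. (3) is therefore less than $\sqrt m$. The first term tends to zero as $s_n\to\infty$. ∎

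Thus $mq_d\ge1$ is exactly the condition on $(m,\rho,\delta)$ under which Eq. (3) holds for all admissible instances. The failure is not confined to the first update: the proposition applies with $m=n=2$, $\delta=10$, and $\rho=1/20$.

### B. Growth of the Euclidean Error

Lemma 3 of [1] asserts the bound of Lemma 1 with the initial error in place of $\sqrt{m\ell}$. To see that this fails, take $m=2$, $\ell=1$, $a_{11}=a_{21}=30$, $V_1=\alpha e^{30}/60$, and $\boldsymbol\mu(0)=\mathbf 0$. The dual variable remains zero, and $\mathbf z(\mathbf 0)=(1/2,1/2)$.

Start at $\mathbf z(\mathbf 0)+\mathbf u$ with $\mathbf u=(2,-1)/30$. The primal gradient there is $\alpha(\mathbf u+\beta\mathbf 1)$, where $\beta=(1-e^{-1})/2>7/30$. Let $B=3$, with no communication delay. Let worker 1 update once per three steps and worker 2 at every step. Over any fixed window $[3t,3t+3]$, the squared error changes by

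$$
-2\alpha\gamma\big[u_1(u_1+\beta)+3u_2(u_2+\beta)\big]+O(\gamma^2)=\frac{\alpha\gamma}{15}\Big(\beta-\frac7{30}\Big)+O(\gamma^2).
$$

This is positive for all small $\gamma$.

## V. Conclusion

Under bounded delays and the stated stepsize conditions, the convergence bounds of [1] follow from one induction on two weighted sums and one use of strong convexity. The overall bound holds as published when $mq_d\ge1$, and with a corrected index in every case. The primal argument depends on the workers at each task interacting through a single sum, so it does not replace [2] for general objectives.

## Appendix

*Proof of Lemma 1:* Shift time so that $t_{n-1}B$ becomes $0$, and write $s=s_n$. All updates at times $0\le k<sB$ use $\boldsymbol\mu=\boldsymbol\mu_{n-1}$. Fix a task $j$ and drop its index. Let $z_i$ be the corresponding entries of $\mathbf z(\boldsymbol\mu)$, and define

$$
u_i(k)=x_i(k)-z_i,\qquad S^\pm(k)=\sum_iw_iu_i^\pm(k),\qquad q=1-\frac{\alpha\gamma}2 .
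$$

At all times, $S^+\le\sum_iw_i(1-z_i)$ and $S^-\le\sum_iw_iz_i$. These two bounds add up to one. Call the larger of them $R\in[1/2,1]$, so that the smaller is $1-R$.

*(i) One update.* Suppose worker $i$ updates at a time $h\in[0,sB)$. It sees the weighted error $y=\sum_{i'}w_{i'}u_{i'}(\tau^i_{i'}(h))$. The minimizer is a fixed point of the projected gradient step, so

$$
z_i=\Pi_{[0,1]}\big[(1-\alpha\gamma)z_i-\gamma\mu_i+\gamma a_iVe^{-\bar a\sum_{i'}w_{i'}z_{i'}}\big].
$$

By the mean value theorem, the quantity projected in Eq. (1) exceeds the one projected here by $(1-\alpha\gamma)u_i(h)-\gamma\xi y$ for some $\xi\in[0,a_i\bar aV]$. Projection onto an interval is nondecreasing and 1-Lipschitz. Hence

$$
u_i^\pm(h+1)\le(1-\alpha\gamma)u_i^\pm(h)+\gamma G\,y^\mp ,\tag{7}
$$

and the last term can be omitted if $a_i=0$.

*(ii) Decay of overshoot and undershoot.* The claim is that

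$$
S^\pm(k)\le Rq^{\lfloor k/B\rfloor}\qquad\text{for all }k\le sB.\tag{8}
$$

This is immediate for $k<B$. Suppose it first fails at $k\ge B$, and put $\theta=Rq^{\lfloor k/B\rfloor}$. Assume $S^+(k)>\theta$; the other case follows by exchanging signs. By the choice of $k$, one has $S^\pm\le q^{-3}\theta\le2\theta$ on $[k-3B,k)$.

First, a step taken at a time $h\in[k-2B,k)$ raises no $u_i^\pm$ by more than $3BG\gamma\theta$. For $h\ge0$ this follows from Eq. (7), because

$$
y^\mp\le\sum_{\tau=h-B+1}^{h}S^\mp(\tau)\le2B\theta .
$$

If $h<0$, then $k<2B$ and $\theta=Rq\ge1/3$, while every step of the algorithm moves a coordinate by at most $G\gamma$. Consequently, no $u_i^\pm$ rises by more than $\epsilon:=6B^2G\gamma\theta$ over any subinterval of $[k-2B,k]$.

Next, an update at a time in $[k-B,k)$ reads values from times $\tau\in[k-2B,k]$. Each such value satisfies

$$
u_{i'}^-(\tau)\le u_{i'}^-(k-2B)+\epsilon,\qquad u_{i'}^+(\tau)\ge u_{i'}^+(k)-\epsilon .
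$$

Taking the weighted sum and using $q^{-2}-1\le2\alpha\gamma\le2G\gamma$ gives

$$
-y\le S^-(k-2B)-S^+(k)+2\epsilon\le(q^{-2}-1)\theta+2\epsilon\le14B^2G\gamma\theta .
$$

Each worker updates at least once and at most $B$ times in $[k-B,k)$. Apply Eq. (7) to these updates and take the weighted sum over workers. Since $1-\alpha\gamma\le q^2$ and $\gamma<\gamma_1$,

$$
S^+(k)\le(1-\alpha\gamma)S^+(k-B)+14B^3G^2\gamma^2\theta\le q\theta+\frac{\alpha\gamma}2\theta=\theta .
$$

This contradiction proves Eq. (8).

*(iii) The Euclidean norm.* Put $\lambda=q^s$ and $u_i=u_i(sB)$. If $w_i>0$, then Eq. (8) gives $|u_i|\le\lambda/\omega$. If $w_i=0$, then $a_i=0$, and Eq. (7) gives $|u_i|\le(1-\alpha\gamma)^s\le\lambda$.

Both $S^+(sB)$ and $S^-(sB)$ are at most $\lambda R$, and one of them is at most $1-R$. Since $|u_i|\le1$, it follows that

$$
\sum_i(1-u_i^2)\ge\sum_iw_i(1-|u_i|)\ge R(1-\lambda)\ge\frac{1-\lambda}2 .
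$$

Together these estimates give

$$
\frac1m\sum_iu_i^2\le\min\Big\{\frac{\lambda^2}{\omega^2},\ 1-\frac{1-\lambda}{2m}\Big\}\le\lambda^\eta,\qquad \eta:=\frac1{2m(1+2\ln(1/\omega))}.
$$

To check the last inequality, suppose first that $\lambda\le\omega^2$. Then the first entry of the minimum is at most $\lambda\le\lambda^\eta$. Otherwise $\sigma:=\ln(1/\lambda)<2\ln(1/\omega)$, so $1-\lambda\ge\sigma/(1+\sigma)\ge2m\eta\sigma$. The second entry is then at most $1-\eta\sigma\le\lambda^\eta$.

Summing over the $\ell$ tasks bounds the Euclidean error by $\sqrt{m\ell}\,q^{\eta s/2}$. Bernoulli's inequality gives $q^{\eta/2}\le1-\eta\alpha\gamma/4=q_p$, which completes the proof. ∎
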